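# Perimeter-defense Game between Aerial Defender and Faster Ground Intruder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perimeter-defense game in which a defender moves on a unit hemisphere and a ground intruder tries to reach its base circle. Earlier solutions assume that the intruder is no faster than the defender. We solve the game for every speed ratio $\nu>1$, taking as payoff the geodesic distance between the players at the breach. The defender can never guarantee less than $\cos^{-1}(1/\nu)$, and it attains this bound when the intruder starts far enough away. For every distance from this bound on, we give the barrier explicitly, with winning strategies for both players. The barrier is built from four families of trajectories. One is the known race to a common breaching point. In the others, the defender levels off, the intruder orbits, or the intruder feints. We also consider a Euclidean capture ball that acts at all times. The least radius that stops a sufficiently distant intruder is $\nu-1$ for $\nu\le2$ and $\sqrt{2-2/\nu}$ for $\nu\ge2$.

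## I. Introduction

Perimeter defense is a form of the target-guarding problem [1] in which the defender is confined to the boundary of the target. Shishika and Kumar solved it for planar perimeters [2], [3]. Lee, Shishika and Kumar [4] placed the defender on a hemisphere and kept the intruder on the ground. In their solution, both players race to one optimal breaching point. This solution has since been used with aerial robot models [5] and in multi-agent defense [6].

These works assume that the speed ratio $\nu$ of intruder to defender is at most one. The case $\nu>1$ is set aside in [5], because a faster intruder always avoids point capture. However, a real defender has a positive reach, and the relevant quantity is then the distance by which it misses. For a defender on the base circle this question is trivial, since the intruder runs around to the opposite point. On the hemisphere it is not, because climbing increases the defender's angular speed. We ask how much a slower defender gains by climbing, and when it should abandon the race in order to climb.

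Slower defenders have been studied in other geometries. Fu and Liu [7] and Das et al. [8] consider planar defenders with a capture radius, and [7] already exploits a large angular speed around a small target. Otte and Groß [9] study slow defenders on a one-dimensional boundary. Flynn [10] asks how close a slower lion in a disc can get to a man on its boundary. The closest mechanism is that of the Lady in the Lake game [11], [12], from which we borrow the circle of equal angular speeds and the paths tangent to it. In our game both players control their distance from the axis, and this circle becomes a surface in a three-dimensional state space. We know of no earlier solution of the hemisphere game for $\nu>1$.

This paper contributes:

1. the barrier and winning strategies for every $\nu>1$ and every reach, with distance measured at the breach (Theorem 1);
2. closed forms for the value on several parts of the state space, and a test for when the race payoff of [4], if below $\pi/2$, is still the value (Corollaries 1 and 2);
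3. the critical radius, against a distant intruder, of a capture ball that also acts before the breach (Theorem 2).

Section II defines the game, and Section III constructs the candidate trajectories. Section IV proves that they form the barrier. Section V derives the consequences, and Section VI concludes.

## II. Problem Formulation

The defender $D$ moves on the closed upper unit hemisphere $\mathcal H$ with speed at most 1. We call the base circle the *rim*. The intruder $A$ moves in the ground plane, outside the open unit disc, with speed at most $\nu>1$.

As in [4], the state is $[\psi,\phi,r]$. Here $\psi=\psi_A-\psi_D$ is the difference of azimuths, $\phi$ is the defender's elevation, and $r\ge1$ is the intruder's radius. By reflection we take $\psi\in[0,\pi]$ initially. Put
$$\kappa=1/\nu,\qquad s=r/\nu,\qquad c=\cos\phi,\qquad \phi_0=\cos^{-1}\kappa .$$
From now on, radii are given in terms of $s$, so the rim is $s=\kappa$. Admissible paths are Lipschitz and satisfy
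$$\dot s^2+s^2\dot\psi_A^2\le1,\qquad \dot\phi^2+c^2\dot\psi_D^2\le1. \tag{1}$$
We call a state *inner* if $s\le c$. At an inner state the intruder's maximal angular speed is at least the defender's, and $\phi\le\phi_0$.

Let $d$ be the geodesic distance on $\mathcal H$. If a rim point $Y$ differs from $D$ by $\theta$ in azimuth, then
$$\cos d(D,Y)=\langle D,Y\rangle=c\cos\theta. \tag{2}$$

The intruder may *breach* at any moment at which it is on the rim. The *miss distance* is $d(D,A)$ at that moment, a quantity also used in [5]. A strategy is a nonanticipative map from the opponent's paths to one's own.

**Definition 1.** Fix a *reach* $\rho\in[0,\pi)$. The defender *wins* if it has a strategy that keeps $d(D,A)\le\rho$ whenever $A$ is on the rim. The intruder *wins* if, for some $\varepsilon>0$, it has a strategy that breaches within a bounded time with miss distance at least $\rho+\varepsilon$.

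**Remark 1.** A winning intruder strategy survives a small delay. The intruder simulates it against the true defender path, and at time $t$ occupies the simulated position of time $(t-\delta)/(1+\delta)$. The duration is bounded, so the miss distance changes by $O(\delta)$. A delayed strategy can be played against any defender strategy. Hence the players cannot both win, which is not automatic in continuous time [13].

If $r>1$ initially, the slowed intruder can also replace $r$ by $\max(r,1+\delta)$ until its last step. From such states, our results therefore also hold when the game ends at the first contact with the rim, as in [4].

## III. Candidate Strategies

This section constructs candidate barrier trajectories backward from their endpoints, following Isaacs [1]. Their optimality is proved in Section IV.

### A. Objective function

Let $\tau_A(B)$ be the least time in which the intruder can reach a rim point $B$. The *race payoff* of [4] is
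$$p=\max_B\,\big(d(D,B)-\tau_A(B)\big). \tag{3}$$
The intruder can always force a miss distance of at least $p$. A faster intruder can often force more, by running along the rim until the defender has climbed to $\phi_0$. This threat is measured by
$$F(x)=\begin{cases}\cos^{-1}(\kappa\cos x),&0\le x\le\pi/2,\\ \pi/2+\kappa(x-\pi/2),&x\ge\pi/2.\end{cases} \tag{4}$$
The function $F$ is $C^1$ and strictly increasing, with $F(0)=\phi_0$. On $[0,\pi/2]$ its derivative increases from $0$ to $\kappa$ and satisfies
$$(1-F'^2)\sin^2F=\sin^2\phi_0. \tag{5}$$
For $\rho\ge\phi_0$, we define $\lambda\ge0$ by $F(\lambda)=\rho$.

### B. Matched motion

Fix $\ell\in[0,\kappa]$. Let the defender fly toward a rim point $Y$, its *aim point*, along a great circle with $c^2\dot\psi_D=\ell$. At distance $\sigma\in[0,\pi]$ from $Y$, its elevation $\phi$ and its azimuth lag $\theta\in[0,\pi]$ behind $Y$ satisfy
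$$\sin\phi=\sqrt{1-\ell^2}\,\sin\sigma,\qquad c\cos\theta=\cos\sigma,\qquad c\sin\theta=\ell\sin\sigma. \tag{6}$$
For $\phi<\pi/2$ with $\phi\le\cos^{-1}\ell$, we call the solution $(\sigma,\theta)$ with $\sigma\ge\pi/2$ the *climbing point* at elevation $\phi$. It has $\theta\ge\pi/2$.

Let the intruder run inward along a straight line with the same angular momentum, $s^2\dot\psi_A=\ell$. Going from radius $s$ to radius $s_0\ge\kappa$ takes time $T$ and gains azimuth $w$, where
$$T=\sqrt{s^2-\ell^2}-\sqrt{s_0^2-\ell^2},\qquad w=\cos^{-1}\frac\ell s-\cos^{-1}\frac\ell{s_0}<\frac\pi2. \tag{7}$$
When the intruder also heads for $Y$, equality of the two momenta is the approach-angle condition of [4, Theorem 1].

Suppose that, when the intruder reaches $s_0$, the aim point is $\eta\ge0$ ahead of it in azimuth and at distance $\sigma_0$ from the defender. For $s\ge s_0$ put
$$\sigma=\sigma_0+T,\qquad y=\eta+w,\qquad \Psi(s)=\Theta(s)-y, \tag{8}$$
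where $\Phi(s)$ and $\Theta(s)$ are the values of $\phi$ and $\theta$ given by (6). The motion traces the curve $(\psi,\phi)=(\Psi(s),\Phi(s))$, defined as long as $\sigma\le\pi$. Differentiation gives, with $c=\cos\Phi$,
$$\Phi'^2=\frac{1-\ell^2/c^2}{1-\ell^2/s^2},\qquad \Psi'=\frac{\ell\,(c^{-2}-s^{-2})}{\sqrt{1-\ell^2/s^2}}. \tag{9}$$

**Lemma 1 (Single crossing).** If $s\ge\cos\Phi(s)$ holds at some radius, then it holds strictly at all larger radii.

*Proof.* By (6) and (7),
$$\sqrt{s^2-\ell^2}-\sqrt{c^2-\ell^2}=T-\sqrt{1-\ell^2}\,|\cos(\sigma_0+T)|+\text{const}.$$
The right side is strictly increasing in $T$. ∎

For $0<\ell\le\kappa$, define
$$\Lambda_\ell(\psi,\phi,s)=\psi+\int_\phi^{\cos^{-1}\ell}\!\sqrt{\ell^{-2}-\sec^2x}\,dx-\int_\kappa^s\!\sqrt{\ell^{-2}-x^{-2}}\,dx. \tag{10}$$
Let $(\sigma,\theta)$ be the climbing point at elevation $\phi$, and take $s_0=\kappa$ in (7). Differentiation shows that the two integrals equal $(\sigma-\pi/2)/\ell-(\theta-\pi/2)$ and $T/\ell-w$. Hence
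$$\Lambda_\ell(\psi,\phi,s)=\frac\pi2+\frac{\sigma-T-\pi/2}{\ell}+\psi-\theta+w. \tag{11}$$
We write $\Lambda=\Lambda_\kappa$. In the original variables,
$$\Lambda=\psi+\nu\cos^{-1}\frac{\sin\phi}{\sin\phi_0}-\cos^{-1}\frac{\tan\phi}{\tan\phi_0}-\sqrt{r^2-1}+\cos^{-1}\frac1r. \tag{12}$$

Finally, put $M(\phi)=\Lambda(0,\phi,\cos\phi)$ for $\phi\in[0,\phi_0]$. We have $M'=-(1-\sin\phi)\sqrt{\nu^2-\sec^2\phi}$, so $M$ decreases strictly to $M(\phi_0)=0$. If $\lambda<M(0)$, define $\phi^*\in(0,\phi_0]$ and $s^*$ by
$$M(\phi^*)=\lambda,\qquad s^*=\cos\phi^*.$$

### C. Candidate trajectories

**Definition 2.** For $\rho\ge\phi_0$, an *extremal* is a matched motion from one of four families.

| Family | Parameter | $s_0$ | Remaining data |
|---|---|---|---|
| Race | $0\le\ell\le F'(\lambda)$ | $\kappa$ | $\eta=0$, $\sigma_0=\rho$ |
| Level-off | $0<\eta<\pi/2-\lambda$ | $\kappa$ | $\ell=F'(\lambda+\eta)$, $\sigma_0=F(\lambda+\eta)$ |
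| Orbit | $\eta\ge\max(0,\pi/2-\lambda)$ | $\kappa$ | $\ell=\kappa$, $\sigma_0=F(\lambda+\eta)$ |
| Feint, if $\lambda<M(0)$ | $0\le\ell\le\kappa$ | $s^*$ | $(\sigma_0,\eta)$ is the climbing point at $\phi^*$ |

The families have the following meaning.

- **Race.** Both players head for the same rim point. If $\rho\le\pi/2$, then $\Phi(\kappa)\ge\phi_0$ by (5). If $\rho>\pi/2$ and $\ell>0$, then (11) gives $\Lambda_\ell=\pi/2+(\rho-\pi/2)/\ell$ along the extremal.
- **Level-off.** The defender aims beyond the intruder's breaching point, so as not to sink below $\phi_0$. By (5) and (6), $\Phi(\kappa)=\phi_0$ and $\Psi(\kappa)=\lambda$.
- **Orbit.** The intruder joins the rim along a tangent in order to run around it, and the defender climbs. By (11), $\Lambda=\lambda$ along the extremal.
- **Feint.** The intruder runs to a waypoint off the rim, where $\Psi(s^*)=0$ and $\Phi(s^*)=\phi^*$. Only there does it choose between the left and right tangents.

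**Lemma 2 (Inner states).** Let $s\le\cos\phi$. Suppose that $\lambda\le\pi/2$ or $\lambda\le\Lambda(0,\phi,s)$. Then some orbit extremal has $\Phi(s)=\phi$ and $\Psi(s)=\lambda-\Lambda(0,\phi,s)$.

*Proof.* Take $\ell=s_0=\kappa$, and let $(\sigma,\theta)$ be the climbing point at $\phi$. Then
$$\sigma-\pi/2\ge|\cos\sigma|\ge\sqrt{c^2-\kappa^2}\ge T.$$
So there is $\eta\ge\pi/2-\lambda$ with $F(\lambda+\eta)=\sigma-T$. By (11), $\theta-w-\eta=\lambda-\Lambda(0,\phi,s)$. It remains to check that $\eta\ge0$. This is clear if $\lambda\le\pi/2$, and in the other case it follows from $\theta\ge\pi/2>w$. ∎

Suppose that $\lambda<M(0)$. By Lemma 2, an orbit extremal passes through $(\psi,\phi,s)=(0,\phi^*,s^*)$. Denote its parameter by $\eta^*$. For $s\ge s^*$ it coincides with the feint extremal that has $\ell=\kappa$.

We *discard* the parts with $s>s^*$ of the orbit extremals with $\eta>\eta^*$. Everything else is called *active*. If $\lambda\ge M(0)$, nothing is discarded.

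## IV. Optimality Proof

We first state the winning regions. We then construct the strategies of the defender and of the intruder, and show that together they cover all states.

### A. Winning region

**Theorem 1 (Barrier).** Let $\nu>1$ and $\psi\in[0,\pi]$. If $\rho<\phi_0$, the intruder wins from every state. If $\phi_0\le\rho<\pi$, the outcome is as follows.

(a) The intruder wins for every $\psi$ if the defender is *too high*, meaning $\phi>\rho+s-\kappa$. It also wins for every $\psi$ if the defender is *too low*, meaning
$$\lambda<M(0),\qquad s\ge s^*,\qquad \phi+s<\phi^*+s^*.$$

(b) The defender wins for every $\psi$ if $\rho+s-\kappa\ge\pi-\phi$.

(c) In all other cases, some extremal that is active at $s$ has $\Phi(s)=\phi$. For any such extremal, the defender wins if $\psi\le\Psi(s)$, and the intruder wins if $\psi>\Psi(s)$.

Thus the winner is found by solving the single scalar equation $\Phi(s)=\phi$ for the parameter of the extremal.

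### B. Defender strategy

If $\phi\ge\phi_0$, the defender can keep $\psi$ and $\phi$ constant forever, since $c|\dot\psi_A|\le\kappa/s\le1$. We call this *holding*. The next two lemmas give rules for states outside and inside the inner region.

**Lemma 3 (Tracking).** Let $\tilde\Phi\in[0,\pi/2]$ and $\tilde\Psi$ be Lipschitz, piecewise $C^1$ functions of $s\ge s_2$. With $c=\cos\tilde\Phi$, suppose that
$$c\le s,\qquad |\tilde\Phi'|\le1,\qquad c^2\tilde\Psi'^2\le(1-c^2/s^2)(1-\tilde\Phi'^2). \tag{13}$$
Then, starting on the curve $(\psi,\phi)=(\tilde\Psi(s),\tilde\Phi(s))$, the defender can keep the state on it as long as $s\ge s_2$.

*Proof.* The rule requires $\dot\phi=\tilde\Phi'\dot s$ and $\dot\psi_D=\dot\psi_A-\tilde\Psi'\dot s$. By (13) and the Cauchy–Schwarz inequality,
$$c|\dot\psi_D|\le\frac cs|s\dot\psi_A|+\sqrt{1-\frac{c^2}{s^2}}\sqrt{1-\tilde\Phi'^2}\,|\dot s|\le\sqrt{s^2\dot\psi_A^2+(1-\tilde\Phi'^2)\dot s^2}.$$
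Hence $\dot\phi^2+c^2\dot\psi_D^2\le\dot s^2+s^2\dot\psi_A^2\le1$. ∎

**Lemma 4 (Climbing).** The defender wins from an inner state in either of these cases:

(i) $\Lambda\le\lambda$;

(ii) $\rho\ge\pi/2$ and $\Lambda_\ell\le\pi/2+(\rho-\pi/2)/\ell$ for some $\ell\in(0,\kappa]$.

*Proof.* In case (i) put $\ell=\kappa$. Let $u=\min(s,c)$ and $m=u^2\dot\psi_A$, so that $|m|\le u\le c$. The defender matches this angular momentum and climbs with its remaining speed:
$$\dot\psi_D=m/c^2,\qquad \dot\phi=\sqrt{1-m^2/c^2}.$$
On reaching $\phi_0$, it holds. The equation for $\phi$ is scalar, and its right side is bounded, measurable in $t$ and continuous in $\phi$. We take its largest solution [14, Ch. 2], which depends only on the intruder's past.

We claim that $\Lambda_\ell(|\psi|,\phi,u)$ never increases, where $\psi$ is followed continuously as a real number. During holding it is constant, because $u=\kappa$.

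Before holding, $|\dot u|\le\sqrt{1-m^2/u^2}$ almost everywhere. Where $s<c$, this is (1). Almost everywhere on the set where $u=c$, it follows from $|\dot u|=|\dot c|\le\dot\phi$. Also $\dot\psi=m(u^{-2}-c^{-2})$. Therefore
$$\frac{d}{dt}\Lambda_\ell(|\psi|,\phi,u)\le g(u)-g(c),$$
where
$$g(x)=\frac{|m|}{x^2}+\sqrt{\ell^{-2}-x^{-2}}\sqrt{1-\frac{m^2}{x^2}}=\frac1\ell\cos\Big(\sin^{-1}\frac\ell x-\sin^{-1}\frac{|m|}x\Big).$$
The angle in the last expression is $\int_{|m|}^\ell(x^2-v^2)^{-1/2}dv$. Its absolute value is at most $\pi/2$ and does not increase with $x$. So $g(u)\le g(c)$, which proves the claim.

Now let the intruder be on the rim, and let $\bar\psi\in[0,\pi]$ be the angular separation. Then $u=\kappa$, $\phi\le\phi_0$ and $\bar\psi\le|\psi|$. So $\Lambda_\ell(\bar\psi,\phi,\kappa)$ obeys the initial bound.

In case (i) with $\lambda\le\pi/2$, we get $\bar\psi\le\lambda$. Then $\cos d=c\cos\bar\psi\ge\kappa\cos\lambda$, so $d\le\rho$.

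Case (i) with $\lambda\ge\pi/2$ is an instance of (ii). In case (ii) we may assume $\bar\psi\ge\pi/2$, since otherwise $d\le\pi/2$. Let $(\sigma,\theta)$ be the climbing point at $\phi$. For $\phi>0$, the function $x\mapsto\cos^{-1}(c\cos x)$ is concave on $[\pi/2,\pi]$, with value $\sigma$ and slope $\ell$ at $x=\theta$. By (11),
$$d\le\sigma+\ell(\bar\psi-\theta)=\frac\pi2+\ell\Big(\Lambda_\ell(\bar\psi,\phi,\kappa)-\frac\pi2\Big)\le\rho.$$
For $\phi=0$ the first inequality is immediate, since $d=\bar\psi$ and $\sigma=\theta=\pi$. ∎

**Lemma 5 (Defender strategy).** Let $\rho\ge\phi_0$. The defender wins in case (b) of Theorem 1. It also wins from $(\psi_1,\phi_1,s_1)$ if an extremal that is active at $s_1$ has $\Phi(s_1)=\phi_1$ and $0\le\psi_1\le\Psi(s_1)$.

*Proof.* In case (b), the defender climbs to the pole at full speed. If $\rho\ge\pi/2$, it stays there. Whenever the intruder is on the rim we then have $\phi\ge\pi-\rho$, so $d\le\pi-\phi\le\rho$. If $\rho<\pi/2$, the defender reaches the pole while $s-\kappa\ge\pi/2-\rho$. It then tracks $\tilde\Psi=0$ and $\tilde\Phi=\min(\pi/2,\rho+s-\kappa)$.

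For the second assertion, we may assume that (b) fails. A race extremal with $\ell=0$ then has $\sigma<\pi/2$ at $s_1$. So the extremal avoids the pole on $[s_0,s_1]$.

We choose a handover radius $s_2\in[s_0,s_1]$ such that $\Psi(s_2)\ge0$ and $s>\cos\Phi(s)$ on $(s_2,s_1]$. By (9), $\Psi$ is nondecreasing on that interval, and $\Phi,\Psi$ satisfy (13) there. If $s_2<s_1$, the defender tracks $\Phi$ and $\min(\psi_1,\Psi)$, both extended as constants for $s\ge s_1$. Before any breach, the state therefore reaches $(\psi_2,\Phi(s_2),s_2)$ with $0\le\psi_2\le\Psi(s_2)$. It remains to choose $s_2$ and to win from this state.

*Level-off, or race with $\Phi(\kappa)\ge\phi_0$.* Take $s_2=\kappa$, which Lemma 1 permits. The state $(\Psi(\kappa),\Phi(\kappa),\kappa)$ has miss distance $\rho$, and $\Psi(\kappa)\in[0,\pi]$. So holding wins.

*Feint.* Take $s_2=s^*$, again using Lemma 1. The handover state is inner and has $\Lambda=\lambda$, so Lemma 4(i) applies.

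In the two remaining cases, the extremal is inner at $s=\kappa$. Let $s_2$ be the largest radius in $[\kappa,s_1]$ at which it is inner.

*Race with $\Phi(\kappa)<\phi_0$.* Here $\rho>\pi/2$, and so $\ell>0$. We have $\Psi=\Theta-w>0$ throughout, and Lemma 4(ii) applies.

*Orbit.* Lemma 4(i) applies once we know that $\Psi(s_2)\ge0$. This is given if $s_2=s_1$. Otherwise $s_2=\cos\Phi(s_2)$, so $\Psi(s_2)=\lambda-M(\Phi(s_2))$. This is nonnegative if $\lambda\ge M(0)$.

If $\lambda<M(0)$, it suffices to show that $s_2\le s^*$, for then $\Phi(s_2)\ge\phi^*$. The inequality is clear when $s_1\le s^*$. When $s_1>s^*$, activity gives $\eta\le\eta^*$. Hence $\Phi(s^*)\ge\phi^*$, and Lemma 1 gives $s_2\le s^*$. ∎

### C. Intruder strategy

**Lemma 6 (Waypoints).** Suppose that the intruder can go from $A$ to $A'$ in time $T$, and that it wins from $(D',A')$ whenever $d(D,D')\le T$. Then it wins from $(D,A)$.

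*Proof.* Only the uniformity of the margin and of the duration needs proof. Suppose that the intruder wins from $(D',A')$ with margin $\varepsilon$. Then it wins with margin $\varepsilon/2$ from every $(D'',A')$ with $d(D',D'')\le\varepsilon/2$. To do so, it plays against an imaginary defender that flies from $D'$ to $D''$ and then follows the real one with that time lag. Finitely many such neighborhoods cover the compact set of possible $D'$. ∎

**Lemma 7 (Running on the rim).** If $s=\kappa$, $0\le\psi_1<\pi/2$ and $\rho<F(\psi_1)$, the intruder wins from $\psi=\psi_1$, at any elevation of the defender.

*Proof.* Choose $\rho'\in(\rho,F(\psi_1))$, so that $\cos\rho'>\kappa\cos\psi_1$. By continuity, there are $\kappa'>\kappa$ and $\psi_2<\psi_1$ with $\kappa'\cos\psi\le\cos\rho'$ on $[\psi_2,\pi/2]$.

The intruder runs along the rim with $\dot\psi_A=1/\kappa$ and breaches as soon as $d\ge\rho'$. Until then $c\cos\psi>\cos\rho'>0$, so $|\psi|<\pi/2$. Whenever $\psi\ge\psi_2$, this also gives $c>\kappa'$, and hence $\dot\psi\ge1/\kappa-1/\kappa'>0$. Thus $\psi$ increases at least at this rate, and the breach occurs within a bounded time. ∎

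For the rest of this subsection, let $\rho\ge\phi_0$. Write $Y_y$ for the rim point at azimuth $\psi_A+y$.

**Definition 3.** A pair $(y,\sigma)$ is a *deadline* at radius $s$ if the intruder wins from every state of that radius with $d(D,Y_y)>\sigma$.

The intruder need not go to $Y_y$ to enforce a deadline. By (2), each deadline confines the defender's vertical projection to a half-plane. Deadlines thus play the part that support functions play in linear differential games [15].

**Lemma 8 (Deadlines).**

(i) Let $(\eta,\sigma_0)$ be a deadline at $s_0$. If the intruder can go from radius $s$ to radius $s_0$ in time $T$ while gaining azimuth $w$, then $(\eta+w,\sigma_0+T)$ is a deadline at $s$.

(ii) Let $X\in\mathcal H$ and $0\le y_2-y_1<\pi$. If $(y,d(X,Y_y))$ is a deadline at $s$ for $y=y_1$ and $y=y_2$, then it is one for all $y\in[y_1,y_2]$.

(iii) For every $\eta\ge0$, the pair $(\eta,F(\lambda+\eta))$ is a deadline at $s=\kappa$.

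*Proof.* Part (i) follows from Lemma 6 and the triangle inequality.

For (ii), note that $d(D,Y_y)>d(X,Y_y)$ means $\langle D-X,Y_y\rangle<0$. The vector $Y_y$ is a nonnegative combination of $Y_{y_1}$ and $Y_{y_2}$. So the same inequality holds at one of these two points.

For (iii), $(0,\rho)$ is a deadline because the intruder can breach at once. Suppose that $\lambda<\pi/2$. We claim that $(\pi/2-\lambda,\pi/2)$ is also a deadline. We may assume $d(D,A)\le\rho<\pi/2$, so the signed separation satisfies $|\psi|<\pi/2$. The inequality $d(D,Y_{\pi/2-\lambda})>\pi/2$ then gives $\psi>\lambda$, and Lemma 7 proves the claim.

Apply (ii) to the point $X$ with elevation $\phi_0$ and azimuth $\psi_A-\lambda$. This proves (iii) for $\eta\le\pi/2-\lambda$.

For any $\lambda$, the values $\eta>\max(0,\pi/2-\lambda)$ now follow from (i). Indeed, running along the rim gains azimuth $w$ in time $\kappa w$, and $F$ has slope $\kappa$ beyond $\pi/2$. ∎

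**Lemma 9 (Intruder strategy).** Suppose that an extremal, active or not, has $\Phi(s)=\phi<\pi/2$. If $\psi\in[0,\pi]$ and $\psi>\Psi(s)$, the intruder wins. It also wins whenever the defender is too low.

*Proof.* Let $y$ and $\sigma$ be as in (8). Consider the property

> $(*)$ The pair $(y,\sigma)$ is a deadline at $s$, and for each $y'\in[0,y)$ there is a deadline $(y',\sigma')$ at $s$ with $\sigma'<\sigma$.

*Step 1: $(*)$ implies that the intruder wins.* If $\psi\le\Theta$, take $y'=\Theta-\psi\in[0,y)$. Then $d(D,Y_{y'})=\sigma>\sigma'$. If $\psi>\Theta$, then (2) gives $d(D,Y_0)>\sigma$. This exceeds the deadline that $(*)$ provides at $Y_0$.

*Step 2: extremals with $s_0=\kappa$.* These all have $\sigma_0=F(\lambda+\eta)$. So $(y,\sigma)$ is a deadline by Lemma 8(i) and (iii).

For $y'=\mu y$ with $0\le\mu<1$, use $\mu\eta$ and $\mu w$ in place of $\eta$ and $w$. Since $w\le\cos^{-1}(s_0/s)$, the straight segment with azimuth gain $\mu w$ stays outside radius $s_0$. Its travel time is strictly increasing in the gain, and $F$ is strictly increasing. Hence $\sigma'<\sigma$.

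*Step 3: a defender that is too low.* Let $\lambda<M(0)$. A state with $s=s^*$ and $\phi<\phi^*$ is inner and has $\Lambda(0,\phi,s^*)>\lambda$. By Lemma 2, an orbit extremal through $(s^*,\phi)$ has $\Psi(s^*)<0$. By Steps 1 and 2 and reflection, the intruder wins for every $\psi$.

If the defender is too low, the intruder runs radially to $s^*$ in time $s-s^*$. It finds $\phi<\phi^*$ there, and Lemma 6 applies.

*Step 4: feint extremals.* Let $X$ have elevation $\phi^*$ and the intruder's azimuth, and put $f(\eta)=d(X,Y_\eta)$. This function is strictly increasing on $[0,\pi]$. By (6), the feint extremals have $\sigma_0=f(\eta)$ with $\eta\in[\eta_1,\pi]$, where $\eta_1\ge\pi/2$ corresponds to $\ell=\kappa$.

At radius $s^*$, the pair $(\eta_1,f(\eta_1))$ has property $(*)$, by Step 2 for the orbit extremal with parameter $\eta^*$. The pair $(\pi,f(\pi))=(\pi,\pi-\phi^*)$ is a deadline by Step 3, because $d(D,Y_\pi)>\pi-\phi^*$ forces $\phi<\phi^*$. By Lemma 8(ii), $(\eta,f(\eta))$ is a deadline for every $\eta\in[\eta_1,\pi]$.

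These pairs therefore have property $(*)$ at $s^*$. Scaling $\eta$ and $w$ as in Step 2 carries $(*)$ to every larger radius. ∎

### D. Proof of Theorem 1

Let $\rho<\phi_0$. The intruder goes to the rim. If the angular separation there is at least $\pi/2$, then $d\ge\pi/2>\rho$. Otherwise Lemma 7 applies, since $F\ge\phi_0$. Lemma 6 completes this case.

Let $\rho\ge\phi_0$. If the defender is too high, a radial run ends with $d\ge\phi>\rho$ by a fixed margin. The rest of (a) is in Lemma 9, and (b) is in Lemma 5.

In case (c), we have
$$\phi\le\rho+s-\kappa<\pi-\phi, \tag{14}$$
so $\phi<\pi/2$. By Lemmas 5 and 9, it only remains to find an active extremal with $\Phi(s)=\phi$.

Traverse the race family from $\ell=0$ to $\ell=F'(\lambda)$, and then increase $\eta$ from $0$ through the level-off and orbit families. If $\lambda<M(0)$ and $s>s^*$, stop at $\eta^*$ and traverse the feint family from $\ell=\kappa$ to $\ell=0$. Otherwise let $\eta\to\infty$. Along this path, the quantity
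$$e=\sqrt{1-\ell^2}\,\sin\min(\sigma,\pi),$$
evaluated at the given $s$, is continuous.

At the start $\sigma=\rho+s-\kappa$, so $\sigma<\pi$ and $e\ge\sin\phi$ by (14). If $\eta\to\infty$, then eventually $e=0$. At the end of the feint family, $\sigma=\pi-\phi^*+s-s^*\ge\pi-\phi$, because the defender is not too low. So in both cases $e\le\sin\phi$ somewhere on the path.

Take the first parameter with $e=\sin\phi$. Before it we have $e>0$ and thus $\sigma<\pi$, so $\sigma\le\pi$ at this parameter. The corresponding extremal is defined and active at $s$, and $\Phi(s)=\phi$. ∎

**Remark 2.** The winning intruder paths constructed above consist of at most two straight segments and one arc of the rim. The defender's elevation, its azimuth and its switching times are given by Lemmas 3–5.

## V. Consequences and Examples

### A. Value of the game

By Theorem 1, exactly one player wins for each reach. The reaches for which the intruder wins form a relatively open initial interval of $[0,\pi)$. Hence the miss-distance game has a value $V$: the intruder wins for $\rho<V$, and the defender wins for $\rho\ge V$.

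**Corollary 1 (Closed forms).** Let $\nu>1$.

(i) We always have $V\ge\cos^{-1}(1/\nu)$. Equality holds whenever $r\ge1+\nu(\pi-\phi_0-\phi)$.

(ii) If $r\le\nu\cos\phi$ and the quantity $\Lambda$ in (12) is at most $\pi/2$, then $V=\cos^{-1}\!\big(\nu^{-1}\cos\Lambda\big)$.

(iii) Let $\psi=0$ and $r>\nu\cos\phi$. If $\phi+s\le\phi_0+\kappa$, then $V=F(M(\bar\phi))$, where $\bar\phi+\cos\bar\phi=\phi+s$. Otherwise $V=\max(\phi_0,\phi-s+\kappa)$.

*Proof.* Part (i) follows from Theorem 1, using (b) with $\rho=\phi_0$.

In (ii), $\Lambda\ge M(\phi)\ge0$. The defender wins for $\lambda=\Lambda$ by Lemma 4. The intruder wins for $0\le\lambda<\Lambda$ by Lemmas 2 and 9.

In the first case of (iii), $\bar\phi\in(\phi,\phi_0]$ because $x+\cos x$ is increasing. For $\lambda=M(\bar\phi)$, the state lies on the feint extremal with $\ell=0$, so Lemma 5 applies. For smaller $\lambda$, the defender is too low.

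In the second case, the lower bound comes from (i) and Theorem 1(a). For the upper bound, the defender tracks $\tilde\Psi=0$. Its elevation $\tilde\Phi$ moves toward $\phi_0$ at unit rate as $s$ decreases from its initial value, and stops at $\phi_0$. The condition $\cos\tilde\Phi\le s$ is clear where $\tilde\Phi\ge\phi_0$. Elsewhere it follows from $\tilde\Phi+s\ge\phi_0+\kappa\ge\tilde\Phi+\cos\tilde\Phi$. ∎

If $p<\phi_0$, then $V>p$ by (i). The next result decides whether $V=p$ for the remaining race payoffs below $\pi/2$.

**Corollary 2 (Exactness of the race).** Let $\nu>1$, $\phi>0$, $r>1$ and $\phi_0\le p<\pi/2$, and let $B$ attain the maximum in (3). Then $V=p$ if and only if a defender flying directly to $B$ is at elevation at least $\phi_0$ when the intruder arrives there.

*Proof.* Take $\rho=p$, and let $X$ be the defender's position at that arrival time. Then $d(X,B)=p$, and every other position reachable by that time is farther from $B$.

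Suppose that $X$ is below $\phi_0$. Its angular separation $\bar\psi<\pi/2$ from $B$ satisfies $F(\bar\psi)>p$. By Lemmas 6 and 7 the intruder wins, so $V>p$.

Suppose that $X$ is not below $\phi_0$. On the rim, $d(D,\cdot)$ is smooth. The function $\tau_A$ is $C^1$ except for a concave corner opposite $A$, and such a corner cannot maximize (3). So the two functions have a common azimuthal derivative $\ell$ at $B$. After a reflection, $\ell\ge0$.

The number $\ell$ is the angular momentum of both shortest paths to $B$. By (5) and (6), the condition on $X$ gives $\ell\le F'(\lambda)<\kappa$. A shortest intruder path that wraps around the rim has $\ell=\kappa$, so the path to $B$ is straight. The state therefore lies on a race extremal, with $0\le\Psi(s)\le\pi$ by (9) and Lemma 1 unless case (b) holds. Lemma 5 gives $V\le p$. ∎

As an example, let $\nu=2$ and let the defender start on the ground facing the intruder, so that $\psi=\phi=0$. Evaluating (3) and Corollary 1 gives the following values, in radians.

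| $r$ | 1 | 2 | 2.5 | 3 | 5 |
|---|---|---|---|---|---|
| Race payoff $p$ | 1.571 | 1.228 | 1.005 | 0.772 | −0.194 |
| Value $V$ | 1.571 | 1.249 | 1.105 | 1.048 | 1.047 |

At $r=5$, the defender would win the race to any announced breaching point. Nevertheless, it cannot guarantee a miss distance below $\pi/3$.

### B. Capture before the breach

Suppose now that the intruder is captured as soon as the Euclidean distance $\|A-D\|$ is at most $R$, at any time up to and including the breach. This is the capture rule of [6].

**Theorem 2 (Critical radius).** For $\nu>1$, put
$$R^*=\begin{cases}\nu-1,&\nu\le2,\\ \sqrt{2-2/\nu},&\nu\ge2.\end{cases}$$
If $R<R^*$, the intruder can breach uncaptured from every state with $r\ge\nu$. If $R\ge R^*$, the defender can prevent this from every state with $r\ge(1+\pi)\nu$.

*Proof.* We have $\|A-D\|^2=r^2+1-2rc\cos\psi$. At $\psi=0$ and $s=c\in[\kappa,1]$, this equals $1+\nu(\nu-2)c^2$. Its minimum is $R^{*2}$, attained at the elevation $\phi_1=0$ if $\nu\le2$ and at $\phi_1=\phi_0$ if $\nu\ge2$.

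Let $R\ge R^*$. The defender reaches the pole while $s\ge1+\pi/2$. It then tracks $\tilde\Psi=0$ and $\tilde\Phi=\min(\pi/2,\phi_1+s-\cos\phi_1)$. Capture occurs at the latest when $s=\cos\phi_1\ge\kappa$.

Let $R<R^*$. The expression $r^2+1-2rc$ increases with $r\ge1$ and decreases with $c$. Hence $\|A-D\|\ge R^*$ whenever $s\ge\max(\kappa,c)$. It follows that $\|A-D\|\ge R^*-\nu\delta$ whenever $s\ge\max(\kappa,(1-\delta)c)$. Fix $\delta\in(0,1)$ with $R^*-\nu\delta>R$.

The intruder plays three stages, and breaches as soon as $s=\kappa$.

1. It runs radially until $s=(1-\delta)c$.
2. It keeps $s=(1-\delta)c$ and $\dot\psi_A=\dot\psi_D+\delta$ until $\psi\equiv\pi$ modulo $2\pi$.
3. It keeps $\psi\equiv\pi$ and $s=\mu c$, where $\mu$ decreases from $1-\delta$ at rate $\delta$.

The defender's vertical projection has speed at most 1. So in the last two stages, the intruder's speed in the scaled plane is at most $(1-\delta)+\delta=1$. The distance exceeds $R$ in the first two stages by the choice of $\delta$. In the third it is at least $\sqrt2>R^*$. Each stage has bounded duration. ∎

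**Remark 3.** For $\nu\le2$, the critical capture is made from the ground. For $\nu>2$, the same intruder strategy with $c\equiv1$ defeats any defender confined to the rim with $R<\min(\nu-1,2)$, and this bound exceeds $R^*$. So against an intruder more than twice as fast, the critical radius can be attained only by flying.

## VI. Conclusion

We solved the hemisphere perimeter-defense game for a faster intruder, with the miss distance at the breach as payoff. The elevation $\cos^{-1}(1/\nu)$, at which the defender can match the intruder's angular speed on the rim, governs the solution. It is the least distance the defender can guarantee, and it explains why the race to a breaching point gives way to level-off, orbit and feint trajectories. For a capture ball that acts at all times, we determined the critical radius against a distant intruder, but not the full barrier. That barrier, and the game with several slow defenders, remain open.
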